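\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Hr}{\mathcal H(r)}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathcal E}
\newcommand{\SN}{\mathcal S_N}
\newcommand{\R}{\mathbb R}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\bf Minimax Rates for a Functional Linear Cox Regression Model with an Unknown Buffer Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When exposure is recorded as a function of distance from the residence, its coefficient in a Cox model is expected to vanish beyond an unknown buffer distance. Lee et al.\ (2024) gave the rate $n^{-r/(2r+1)}$ for a coefficient that is $r$-smooth on the whole range of distances. We require smoothness $r>1$ only inside the buffer, so the coefficient may end in a jump or a kink. We assume bounded covariates and a covariance of Sobolev order $a>1/2$, such as a Mat\'ern covariance, with $r$, $a$ and the H\"older radius known. We construct an estimator that vanishes beyond the buffer distance with high probability, has the faster, minimax prediction rate $n^{-(r+a)/(2r+2a+1)}$, and is root-$n$ efficient for the scalar effects. We also find the minimax rate for the buffer distance. If the coefficient vanishes to order $\kappa$ at the edge, this rate is $n^{-(r+1)/\{(\kappa+1)(2r+2a+1)\}}$ for integers $\kappa<r$ and $n^{-1/(2\kappa+2a+1)}$ for $\kappa\ge r$. Not knowing $\kappa$ costs nothing in the first range and replaces $n$ by $n/\log\log n$ in the second. For edges of finite order, a second-stage fit estimates the cumulative effect with the asymptotic variance that applies when the buffer distance is known.
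\end{abstract}

\noindent{\it Keywords: Functional linear Cox regression model; buffer distance; minimax rate; multiscale test; post-selection inference.}

\section{Introduction}\label{sec:intro}

Studies of the neighborhood environment usually average an exposure over a disc around each residence. The radius of the disc, called the buffer distance, is seldom known. \citet{lee} proposed to learn it from survival data. They treat exposure as a function of the radius, enter this function in a Cox model, and read the buffer distance from the support of the estimated coefficient function $\beta$. Their main theorem concerns a local maximizer of a spline partial likelihood with smoothness and group bridge penalties. It gives the rate $n^{-r/(2r+1)}$ for the scalar effects $\theta$, and for $\beta$ in both the prediction norm and the $L^2$ norm, when $\beta$ has H\"older smoothness $r>2$ on the whole range of radii. This assumption excludes an effect that stops abruptly, and no rate is given for the buffer distance itself.

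Functional Cox models were developed by \citet{gellar}, \citet{qu}, \citet{kong} and \citet{hao}; see \citet{lou} for a recent extension. The closest result on rates is that of \citet{qu}, who obtained the minimax prediction rate and an efficient estimator of $\theta$ when $\beta$ lies in a given reproducing kernel Hilbert space. Their estimator does not select a domain. With Sobolev kernels their rate is governed by the global smoothness of $\beta$, which is below $3/2$ for a kink and below $1/2$ for a jump. For uncensored responses, \citet{lin} and \citet{hu} studied locally sparse estimators, and \citet{hall} and \citet{guan} estimated a truncation point consistently. Rates for locating a singularity are known in other models. \citet{raimondo} and \citet{mallik} treat direct regression, while \citet{neumann} and \citet{gtz} treat a jump observed through a known convolution. We know of no minimax rate for a truncation point in functional regression, where the operator to be inverted is unknown.

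In this paper, we strengthen the convergence theorem of \citet{lee}. We ask for smoothness $r>1$ only inside the buffer. We assume that the covariates are bounded and that their covariance has Sobolev order $a>1/2$, and we use a different estimator, which is given $r$, $a$ and the H\"older radius. Its prediction error is of order $n^{-(r+a)/(2r+2a+1)}$, and it estimates $\theta$ efficiently at rate $n^{-1/2}$. Thus the conclusions of \citet{qu} for globally smooth coefficients survive a jump or kink at an unknown radius. With high probability the estimator is also exactly zero beyond the buffer. We then determine the minimax rate for the buffer distance, which changes form when the order of the edge passes $r$, and the exact cost of not knowing that order. Our $L^2$ rates are slower than the one stated by \citet{lee}. We show that they are optimal, and that their $L^2$ rate cannot hold uniformly over a H\"older ball for any bounded exposure.

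The estimator minimizes the buffer distance over a confidence set. This principle is due to \citet{donoho}; see also \citet{davies}. The confidence set is defined by multiscale tests, as in \citet{dumbgen} and, for inverse problems, \citet{proksch}. The main difficulty is that a spline fit has a large bias at a jump. We remove this bias by entering each candidate coefficient as an offset, and we show that the bias left by a candidate that passes the tests is $o(n^{-1/2})$.

Section \ref{sec:motivate} gives examples of buffer edges. Section \ref{sec:meth} defines the estimator and states the results, and Section \ref{sec:dis} discusses their limits. All proofs are in the Supplementary Materials at the end of the paper.

\section{Motivating Examples}\label{sec:motivate}

Let $X(s)$ be the mean exposure on the circle of radius $s$. A conventional analysis uses the average over a disc of radius $\rho$, which is $2\rho^{-2}\int_0^\rho sX(s)\,ds$. If that analysis is correct for some $\rho$, then $\beta(s)$ is proportional to $s\,1_{[0,\rho]}(s)$. This function jumps at the buffer distance.

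The two nonzero coefficients in the simulations of \citet{lee} equal $2\sin(2\pi s)$ and $-2\sin\{\pi(s-1/2)\}$ for $s<1/2$, and zero afterwards. Both have a kink at $1/2$. All three functions are infinitely smooth inside the buffer, but none is differentiable across its edge. An effect may also fade gradually, like $(\rho-s)_+^\kappa$ with large $\kappa$. Our estimator covers all these cases without being told which one holds.

\section{Methods}\label{sec:meth}

\subsection{Functional linear Cox regression model}

Let $\tilde T$ be the event time and $T^c\le\tau$ the censoring time, where $\tau$ is the end of follow-up. The covariate $W=(X,Z)$ takes values in $L^2[0,1]\times\R^p$. We observe $n$ independent copies of $(T,\Delta,W)$, where $T=\min(\tilde T,T^c)$ and $\Delta=1\{\tilde T\le T^c\}$. Write $\inner\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$, and $|\cdot|$ for the Euclidean norm. For $v=(f,\vartheta)$, put $\eta_v(W)=\inner Xf+\vartheta^TZ$. The hazard is
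\[
\lambda(t\mid W)=\lambda_0(t)\exp\{\eta_{\alpha_0}(W)\},\qquad \alpha_0=(\beta_0,\theta_0),
\]
and the log partial likelihood at $\alpha=(\beta,\theta)$ is
\[
l_n(\alpha)=\sum_{i=1}^n\Delta_i\Big[\eta_\alpha(W_i)-\log\sum_{j:\,T_j\ge T_i}\exp\{\eta_\alpha(W_j)\}\Big].
\]
The prediction norm is defined by $\|f\|_\Gamma^2=E\inner Xf^2$.

\subsection{Smoothness and the edge of $\beta(s)$}

Fix $r>1$ and $D>0$. Let $\Hr$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\ldots,\lceil r\rceil-1$ are bounded by $D$, the last of them being H\"older continuous with exponent $r-\lceil r\rceil+1$ and constant $D$. Identifying functions that agree almost everywhere, we work with the larger class
\[
\F=\{g1_{[0,u]}:g\in\Hr,\ 0\le u\le1\}.
\]
The buffer distance $\rho(\beta)$ is the smallest $u\in[0,1]$ such that $\beta=0$ on $(u,1]$. We write $\rho_0=\rho(\beta_0)$.

To state uniform results, fix $b\in(0,1/2)$. Let $\mathcal G$ consist of $\Hr$ together with those $\beta\in\F$ that have $\rho(\beta)\in[b,1-b]$ and do not change sign on $[\rho(\beta)-b,\rho(\beta)]$. Every $\beta\in\F$ belongs to $\mathcal G$ for some $b$. Indeed, $\beta\in\Hr$ if $\rho(\beta)\in\{0,1\}$, or if all left derivatives of order less than $r$ vanish at $\rho(\beta)$. Otherwise Taylor's theorem shows that $\beta$ has one sign just inside the edge.

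A rate for the buffer distance requires a lower bound on the effect near the edge. For $\kappa\ge0$, let
\[
\F_\kappa=\big\{\beta\in\F:\ \rho=\rho(\beta)\in[b,1-b],\ \ |\beta(s)|\ge b(\rho-s)^\kappa\text{ for }\rho-b\le s<\rho\big\}\subset\mathcal G.
\]
A jump has $\kappa=0$ and a kink has $\kappa=1$. A member of $\F$ vanishes at its edge either to an integer order below $r$ or to order at least $r$, so these are the values of $\kappa$ that matter.

\subsection{Estimation procedure}\label{sec:est}

Put $d=\lceil\max(r,a)\rceil$, with $a$ as in (A5) below, and
\[
J=\Big\lfloor\frac{\log_2n}{2r+2a+1}\Big\rfloor,\qquad h=2^{-J},\qquad N=\big\lceil n^{1/(2r+2a)}\log n\big\rceil .
\]
Let $\SN$ be the space of functions that are polynomials of degree at most $d$ on each of $N$ equal cells of $[0,1]$, with no continuity constraint. Fix $\chi\in C^\infty(\R)$ that is positive on $(-1,1)$ and zero elsewhere. For $0\le j\le J$, $0\le k\le2^j$ and $0\le i\le d$, define test functions and thresholds by
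\begin{align*}
\phi_{jki}(s)&=(2^js-k)^i\chi(2^js-k),\\
t_{jk}(u)&=2^{j(a-1/2)}\big\{n^{-1}\log(2+J-j+|k-2^ju|)\big\}^{1/2}.
\end{align*}
The logarithmic factor is smallest at the finest scale and near the candidate edge $u$. Let $\mathcal V$ be the span of the $\phi_{Jki}$ and the trigonometric polynomials of period $2$ and degree at most $2^J$. Its dimension is $O(1/h)$. Let $\|\cdot\|_{H^a}$ be the norm of the $L^2$-Sobolev space $H^a$ on $[0,1]$, and let $\mathcal U=\{0,1\}\cup[3h,1-3h]$. The procedure has two tuning parameters, $\lambda_1$ and $\lambda_2$.

\begin{description}
\item[Step 1.] A candidate is a pair $(u,f)$ with $u\in\mathcal U$ and $f=g1_{[0,u]}$ for some $g\in\Hr$. Fit a Cox model with offset $\inner Xf$; that is, let $(\tilde g_f,\tilde\theta_f)$ maximize $l_n(f+\tilde g,\theta)$ over $(\tilde g,\theta)\in\SN\times\R^p$.
\item[Step 2.] Accept the candidate if this maximizer exists, is unique, and satisfies
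\begin{align}
|\inner{\tilde g_f}{\phi}|&\le\lambda_1(nh)^{-1/2}\|\phi\|_{H^a}&&\text{for all }\phi\in\mathcal V,\label{eq:T1}\\
|\inner{\tilde g_f}{\phi_{jki}}|&\le\lambda_2\,t_{jk}(u)&&\text{for all }j,k,i.\label{eq:T2}
\end{align}
\item[Step 3.] Let $(\hat\rho,\hat\beta)$ be an accepted candidate with the smallest $u$, and put $\hat\theta=\tilde\theta_{\hat\beta}$. If there is no such candidate, set all three estimates to zero.
\end{description}
The results hold for every measurable choice in Step 3. Neither $b$ nor $\kappa$ is used.

\subsection{Assumptions and asymptotic results}

Define $\|f\|_{-a}=\sup\{\inner f\phi:\|\phi\|_{H^a}\le1\}$. For a constant $K$, we assume the following.
\begin{enumerate}
\item[(A1)] $\beta_0\in\mathcal G$ with $r>1$.
\item[(A2)] $\tilde T$ and $T^c$ are independent given $W$.
\item[(A3)] $K^{-1}\le\int_0^\tau\lambda_0(t)\,dt\le K$, and $P(T^c=\tau\mid W)\ge K^{-1}$ almost surely.
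\item[(A4)] $EX=0$ and $EZ=0$. Each of $\|X\|$, $|Z|$ and $|\theta_0|$ is at most $K$.
\item[(A5)] For some $a>1/2$ and all $v=(f,\vartheta)\in L^2[0,1]\times\R^p$,
\[
K^{-1}(\|f\|_{-a}^2+|\vartheta|^2)\le E\eta_v(W)^2\le K(\|f\|_{-a}^2+|\vartheta|^2).
\]
\end{enumerate}
Conditions (A2)--(A4) are of the kind used by \citet{qu} and \citet{lee}; centering does not change $l_n$. Condition (A5) is a link condition in the sense of \citet{cardot}. It makes the $k$th eigenvalue of the covariance of $X$ of order $k^{-2a}$. These eigenvalues are summable under (A4), so $a>1/2$ is the whole possible range. An example is $X(s)=\cos(\omega s+\varphi)$, where $\omega$ has density proportional to $(1+\omega^2)^{-a}$ and $\varphi$ is an independent uniform phase, together with an independent, bounded, centered $Z$ of nonsingular covariance. This $X$ has a Mat\'ern covariance. \citet{lee} impose four further conditions in a supplement that we have not consulted, and we do not claim that those conditions imply (A5).

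Let $I$ be the inner product whose quadratic form is the Cox information,
\[
\|v\|_I^2=I[v,v]=E\big[\Delta\operatorname{Var}\{\eta_v(W)\mid T,\Delta=1\}\big].
\]
For a functional $L(f,\vartheta)=\inner\phi f+\gamma^T\vartheta$ with $\phi\in H^a$ and $\gamma\in\R^p$, put
\[
\sigma_u^2(L)=\sup\{L(v)^2:\ v=(f,\vartheta),\ f=0\text{ on }(u,1],\ \|v\|_I\le1\}.
\]
This is the information bound for $L$ when $\beta$ is known to vanish beyond $u$. Define $\Sigma$ by $\gamma^T\Sigma\gamma=\sigma_1^2(L)$ for $L(f,\vartheta)=\gamma^T\vartheta$. It is the efficiency bound for $\theta$ in \citet[Theorem 2.1]{qu}.

The positive constants $c,C$ may change from line to line. These constants and the $o(1)$ terms in our bounds depend only on $r,D,a,K,p,b,\chi,\lambda_1$ and, where $\kappa$ appears, on an upper bound for $\kappa$. The bounds are therefore uniform over the stated classes. Limits in distribution are taken under a fixed law.

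\begin{theorem}[Convergence rate]\label{thm1}
Assume (A1)--(A5). There is a constant $\lambda_*\ge1$ with the following property. If $\lambda_1\ge\lambda_*$ is fixed and $\lambda_*\le\lambda_2\le\log n$, then on an event $\Omega_n$ of probability at least $1-Ce^{-c\lambda_2^2}-o(1)$,
\[
\|\hat\beta-\beta_0\|_\Gamma\le Cn^{-(r+a)/(2r+2a+1)}
\]
and
\[
\|\hat\beta-\beta_0\|\le
\begin{cases}
Cn^{-r/(2r+2a+1)}&\text{if }\beta_0\in\Hr,\\
C\lambda_2^{1/2}\,n^{-(r+1)/(4r+4a+2)}&\text{otherwise}.
\end{cases}
\]
If also $\lambda_2\to\infty$, then $P(\Omega_n)\to1$ and $\sqrt n(\hat\theta-\theta_0)\to\mathcal N(0,\Sigma)$ in distribution.
\end{theorem}

Let $\rho_0^+$ be the smallest element of $\mathcal U$ that is at least $\rho_0$. It exceeds $\rho_0$ by at most $3h$, and for each fixed $\beta_0$ it equals $\rho_0$ when $n$ is large. Define
\[
R_n(\kappa)=
\begin{cases}
n^{-(r+1)/\{(\kappa+1)(2r+2a+1)\}},&0\le\kappa\le r,\\
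n^{-1/(2\kappa+2a+1)},&\kappa\ge r.
\end{cases}
\]

\begin{theorem}[Sparsistency and buffer distance]\label{thm2}
Under the conditions of Theorem \ref{thm1}, on $\Omega_n$ we have $\hat\rho\le\rho_0^+$, so that $\hat\beta=0$ on $(\rho_0^+,1]$. If $\beta_0\in\F_\kappa$, then on $\Omega_n$
\[
0\le\rho_0-\hat\rho\le CR_n(\kappa)\times
\begin{cases}
\lambda_2^{1/(\kappa+1)},&\kappa\le r,\\
(\lambda_2^2\log\log n)^{1/(2\kappa+2a+1)},&\kappa>r.
\end{cases}
\]
If $\kappa>r$ is known, put $j_\kappa=\lfloor-\log_2R_n(\kappa)\rfloor$ and replace $J-j$ in $t_{jk}$ by $\min(J-j,|j-j_\kappa|)$. For fixed $\lambda_2$, the bound then becomes $C'R_n(\kappa)$, where $C'$ also depends on $\lambda_2$.
\end{theorem}

A large fixed $\lambda_2$ gives these rates with any prescribed probability below one. Letting $\lambda_2$ grow arbitrarily slowly gives probability tending to one and leaves the prediction rate unchanged.

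For the converse, fix the law of $(W,T^c)$, the baseline hazard and $\theta_0$, and let only $\beta_0$ vary. Call $x_n$ a \emph{lower bound} for a loss over a class if, for some $c>0$ and all large $n$, every estimator has loss at least $cx_n$ with probability at least $1/8$ at some member of the class.

\begin{theorem}[Optimality]\label{thm3}
Assume (A2)--(A5), and let $b$ be small enough, depending on $r,a,D$ and the values of $\kappa$ involved.
\begin{enumerate}
\item[(i)] Over $\Hr$, $n^{-(r+a)/(2r+2a+1)}$ is a lower bound in $\|\cdot\|_\Gamma$, and $n^{-r/(2r+2a+1)}$ is a lower bound in $\|\cdot\|$. Over $\F_0$, $n^{-(r+1)/(4r+4a+2)}$ is a lower bound in $\|\cdot\|$.
\item[(ii)] If $\kappa$ is an integer in $[0,r)$ or a real number in $[r,\infty)$, then $R_n(\kappa)$ is a lower bound over $\F_\kappa$ for the absolute error in the buffer distance.
\item[(iii)] If $r\le\kappa_1<\kappa_2$, then for some $c>0$ and all large $n$, every estimator $\check\rho$ satisfies
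\[
\sup_{\kappa\in[\kappa_1,\kappa_2]}\ \sup_{\beta_0\in\F_\kappa}P\Big\{|\check\rho-\rho_0|\ge c\Big(\frac{\log\log n}{n}\Big)^{1/(2\kappa+2a+1)}\Big\}\ge\frac12 .
\]
\item[(iv)] Under (A2)--(A4) alone, $n^{-r/(2r+2)}$ is a lower bound in $\|\cdot\|$ over $\Hr$.
\end{enumerate}
\end{theorem}

For example, take $r=3$ and $a=1$. The prediction rate improves from $n^{-3/7}$ to $n^{-4/9}$. The buffer distance is found at rate $n^{-4/9}$ for a jump and $n^{-2/9}$ for a kink, although the finest tests have width of order $n^{-1/9}$.

The exponent for $\kappa=0$ is the one found by \citet{gtz} in Gaussian deconvolution. The iterated logarithm in (iii) arises, as in the adaptive tests of \citet{spokoiny}, from a search over about $\log n$ scales. By (iv), the $L^2$ rate $n^{-r/(2r+1)}$, which \citet{lee} state for a fixed $\beta_0$, is not attainable uniformly over $\Hr$.

\subsection{Variance estimation after selecting the buffer}

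\citet{lee} refit the model on the selected region and compute variances that ignore the selection. They leave the justification open. We give one for $\theta$ and the cumulative effect $\int\beta_0$, using a refit on a slightly enlarged buffer. Let
\[
\bar\rho=\min\{1,(\lceil\hat\rho\log n\rceil+1)/\log n\},
\]
and let $\SN(u)$ be the subspace of $\SN$ that vanishes on the cells not meeting $[0,u)$. Let $(g^*,\hat\theta^*)$ maximize $l_n(\hat\beta+g,\theta)$ over $\SN(\bar\rho)\times\R^p$, and put $\hat\alpha^*=(\hat\beta+g^*,\hat\theta^*)$. Write $H(\alpha)$ for the Hessian of $-l_n/n$. The usual variance estimate, based on the inverse observed information of this fit, is
\[
\hat\sigma^2(L)=\sup\{L(v)^2:\ v\in\SN(\bar\rho)\times\R^p,\ H(\hat\alpha^*)[v,v]\le1\}.
\]

\begin{theorem}[Two-stage inference]\label{thm4}
Under the conditions of Theorem \ref{thm1}, let $\lambda_2\to\infty$ and let $\beta_0\in\F_\kappa$ for some $\kappa\ge0$. For every $L(f,\vartheta)=\inner\phi f+\gamma^T\vartheta$ with $\phi\in H^a$,
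\[
\sqrt n\{L(\hat\alpha^*)-L(\alpha_0)\}\to\mathcal N\{0,\sigma_{\rho_0}^2(L)\}\quad\text{in distribution},
\]
and $\hat\sigma^2(L)\to\sigma_{\rho_0}^2(L)$ in probability.
\end{theorem}

The choice $\phi=1$, $\gamma=0$ gives the cumulative effect. The limiting variance is the bound for a known buffer distance, and it is at most $\sigma_1^2(L)$.

\section{Discussion}\label{sec:dis}

Under (A1)--(A5), an abrupt edge makes the buffer distance easier to find and the coefficient harder to estimate in $L^2$. It does not affect the prediction rate or the root-$n$ rate for the scalar and cumulative effects.

The results have several limits. They concern the estimator of Section \ref{sec:est}, and we make no claim that the group bridge estimator attains them. Our procedure needs $r$, $a$, $D$ and sufficiently large thresholds, and it uses fully observed exposure curves. We have not studied its computation or its behavior in small samples. Interior null intervals are allowed if $\beta_0$ is smooth across their endpoints, but $\hat\beta$ is forced to vanish only beyond the buffer. In this respect Theorem \ref{thm2} is narrower than the sparsistency theorem of \citet{lee}.

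\appendix
\section*{Supplementary Materials}

Throughout, $n$ is large. We use $n^{-1/2}\asymp h^{r+a+1/2}$ repeatedly.

\section{Preliminaries}

Put $\epsilon=N^{a+1/2}n^{-1/2}$. Since $r>1$, the choice of $N$ gives
\begin{equation}\label{eq:N}
\epsilon\sqrt N\to0,\qquad N^{-r-a}=o(n^{-1/2}),\qquad Nh\ge n^{c},\qquad Nh^{r+1}\le n^{-c}.
\end{equation}
Let $\Pi$ be the $L^2$ projection onto $\SN$, and write $f^\perp=f-\Pi f$.

We use the Bramble--Hilbert inequality \citep{dupont}, combined with the Sobolev embedding for $a>1/2$, in the following form. On an interval $A$ of length $\ell$, a function $\phi\in H^a$ differs from its $L^2(A)$ projection onto the polynomials of degree at most $d$ by at most $C\ell^{a-1/2}|\phi|_{a,A}$, uniformly on $A$. Here $|\phi|_{a,A}$ is the Sobolev--Slobodeckij seminorm on $A$, and $\sum_A|\phi|_{a,A}^2\le\|\phi\|_{H^a}^2$ for disjoint intervals. Since $\inner{f^\perp}\phi=\inner{f^\perp}{\phi^\perp}=\inner f{\phi^\perp}$, we get
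\begin{equation}\label{eq:dual}
\|f^\perp\|_{-a}\le CN^{-a}\|f^\perp\|,\qquad \|f^\perp\|_{-a}\le CN^{1/2-a}\|f\|_{L^1}.
\end{equation}
Likewise, if $f$ is supported in an interval of length $\ell$ and is orthogonal to the polynomials of degree at most $d$, then
\begin{equation}\label{eq:mom}
\|f\|_{-a}\le C\ell^{a-1/2}\|f\|_{L^1}.
\end{equation}
Suppose that $[0,1]$ splits into at most three intervals, on each of which $f$ agrees with a member of $2\Hr$. Taylor's theorem applies on all but at most two cells, so
\begin{equation}\label{eq:piece}
\|f^\perp\|\le C(N^{-r}+N^{-1/2}\|f\|_\infty).
\end{equation}
For finitely many fixed $\psi_i\in C_c^\infty(\R)$ and any $M\ge1$,
\begin{equation}\label{eq:bump}
\Big\|\sum_{k,i}x_{ki}\psi_i(M\cdot-k)\Big\|_{H^a}\le CM^{a-1/2}\Big(\sum_{k,i}x_{ki}^2\Big)^{1/2}.
\end{equation}
For integer orders this follows from the bounded overlap of the supports, and the general case follows by interpolation. In particular, $\|\phi_{jki}\|_{H^a}\le C2^{j(a-1/2)}$.

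Given $f\in\SN$, multiply it on each cell by a copy of $\chi$ rescaled to that cell. The product $\phi$ satisfies $\inner f\phi\ge c\|f\|^2$, and $\|\phi\|_{H^a}\le CN^a\|f\|$ by \eqref{eq:bump}. Hence $\|f\|\le CN^a\|f\|_{-a}$ on $\SN$.

Let $Y(t)=1\{T\ge t\}$. Then
\[
\|v\|_I^2=\int_0^\tau\min_{x\in\R}E\big[Y(t)e^{\eta_{\alpha_0}(W)}\{\eta_v(W)-x\}^2\big]\lambda_0(t)\,dt.
\]
By (A1)--(A4), $E\{Y(t)e^{\eta_{\alpha_0}(W)}\mid W\}$ lies between two positive constants. Thus $\|v\|_I\asymp\|f\|_{-a}+|\vartheta|$ by (A5). With $\E=\SN\times\R^p$, it follows that
\begin{equation}\label{eq:env}
|\eta_v(W)|\le CN^a\|v\|_I\qquad(v\in\E).
\end{equation}
We identify a function $f$ with $(f,0)$ and write $\|f\|_n^2=n^{-1}\sum_i\inner{X_i}f^2$.

\section{The fit with an offset}

\begin{lemma}\label{lem1}
With probability $1-o(1)$, both of the following hold.
\begin{enumerate}
\item[(i)] $\|f^\perp\|_n\le CN^{-a}\|f^\perp\|$ for all $f\in L^2[0,1]$.
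\item[(ii)] $\|f^\perp\|_n\le(\log n)^2N^{1/2-a}(\|f\|_{L^1}+n^{-1})$ for all $f=\beta_01_{(u,\rho_0]}$ with $0\le u\le\rho_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\inner{X^\perp}f=\inner X{f^\perp}$. By (A5) and \eqref{eq:dual}, the covariance operator of $X^\perp$ has norm at most $CN^{-2a}$, and $E\inner{X^\perp}f^2\le CN^{1-2a}\|f\|_{L^1}^2$. Let $f$ be the normalized indicator of an interval shrinking to $s$. Lebesgue's differentiation theorem and Fatou's lemma give $EX^\perp(s)^2\le CN^{1-2a}$ for almost every $s$.

The mean squared Hilbert--Schmidt distance between $n^{-1}\sum_iX_i^\perp\otimes X_i^\perp$ and its expectation is at most
\[
n^{-1}E\|X^\perp\|^4\le CN^{1-2a}/n=C\epsilon^2N^{-4a}.
\]
Chebyshev's inequality gives (i).

For (ii), put $q_n(s)^2=n^{-1}\sum_iX_i^\perp(s)^2$. Minkowski's inequality gives $\|f^\perp\|_n\le\int_u^{\rho_0}|\beta_0|q_n$. For $l=0,1,\ldots$, let $u_l$ be the smallest $u\ge0$ with $\int_u^{\rho_0}|\beta_0|\le2^l/n$. By Markov's inequality,
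\[
\int_{u_l}^{\rho_0}|\beta_0|q_n\le\tfrac12(\log n)^2N^{1/2-a}2^l/n
\]
except with probability $C/(\log n)^2$. Only $O(\log n)$ values of $l$ are needed. For a given $u$, use the smallest $l$ with $u_l\le u$; it satisfies $2^l/n\le2(\|f\|_{L^1}+n^{-1})$.
\end{proof}

Let $U[v]$ be the derivative of $l_n/n$ at $\alpha_0$ in the direction $v$.

\begin{lemma}\label{lem2}
There is an event $\Omega'$ of probability $1-o(1)$ on which the conclusions of Lemma \ref{lem1} hold and, for all $v\in\E$ and $f\in L^2[0,1]$,
\begin{gather*}
\big|H(\alpha_0)[v,v]-\|v\|_I^2\big|\le C\epsilon\|v\|_I^2,\qquad H(\alpha_0)[f,f]\le C\|f\|_n^2,\\
|U[v]|\le C(N/n)^{1/2}\|v\|_I.
\end{gather*}
For each nonrandom $v\in\E$ and each positive $x=O(N)$,
\begin{equation}\label{eq:tail}
P\big\{|U[v]|>(6x/n)^{1/2}\|v\|_I,\ \Omega'\big\}\le2e^{-x}.
\end{equation}
If $v_n\in\E$ are nonrandom and $\|v_n\|_I\to\sigma\ge0$, then $\sqrt n\,U[v_n]\to\mathcal N(0,\sigma^2)$ in distribution.
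\end{lemma}

\begin{proof}
Fix $v\in\E$ with $\|v\|_I=1$. For $k=0,1,2$, let
\[
S_k(t)=n^{-1}\sum_iY_i(t)e^{\eta_{\alpha_0}(W_i)}\eta_v(W_i)^k,\qquad s_k(t)=ES_k(t).
\]
By \eqref{eq:env}, the summands are bounded by $CN^{2a}$ and have second moments at most $CN^{2a}$. For any fixed $C_0$, Bernstein's inequality gives $|S_k(t)-s_k(t)|\le C\epsilon$ except with probability $2e^{-C_0N}$.

To make this uniform in $t$, split $\eta_v^k$ into its positive and negative parts. Using the quantiles $t_l$ of $T$, bracket each set $\{T\ge t\}$ between two of $O(n)$ sets of the forms $\{T\ge t_l\}$ and $\{T>t_l\}$, whose probabilities differ by at most $1/n$. This adds at most $CN^{2a}/n\le C\epsilon$ to the error.

The $s_k$ are bounded and $s_0\ge c$. Hence $V_n=S_2/S_0-(S_1/S_0)^2$ is uniformly within $C\epsilon$ of the bounded function $V=s_2/s_0-(s_1/s_0)^2$. Also $E\{\Delta V(T)\}=\int_0^\tau Vs_0\lambda_0=1$. With Hoeffding's inequality for $n^{-1}\sum_i\Delta_iV(T_i)$, this shows that
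\[
H(\alpha_0)[v,v]=n^{-1}\sum_i\Delta_iV_n(T_i)\qquad\text{and}\qquad G[v,v]:=\int_0^\tau V_nS_0\lambda_0
\]
are both $1+O(\epsilon)$, except with probability $Cne^{-C_0N}$. Both are quadratic forms in $v$. The unit sphere of $\E$ has a $1/4$-net of at most $9^{\dim\E}$ points, and $\dim\E=O(N)$. For large $C_0$, the two estimates therefore hold for all unit $v$ with probability $1-o(1)$. On the same event $S_0\ge c$, which gives $H(\alpha_0)[f,f]\le C\|f\|_n^2$.

The score $U[v]$ is the terminal value of a martingale with predictable variation $G[v,v]/n$ \citep{andersen}. For unit $v$, its jumps are at most $m=CN^a/n$. A martingale $M$ with jumps bounded by $m$ satisfies
\[
P\{|M|\ge y,\ \langle M\rangle\le s^2\}\le2\exp\{-y^2/(2s^2+2my)\}
\]
\citep[Lemma 2.1]{geer}. Take $s^2=2/n$ and $y=(6x/n)^{1/2}$. Then $my=O(\epsilon/n)$, and \eqref{eq:tail} follows. A $1/2$-net gives the uniform bound on $U$ with probability $1-o(1)$, and we include this bound in $\Omega'$.

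Finally, the martingale for $\sqrt n\,U[v_n]$ has jumps of order $N^a/\sqrt n\to0$, and its predictable variation tends to $\sigma^2$ in probability. The martingale central limit theorem gives the last claim.
\end{proof}

For $f\in\F$, put $\zeta_f=\beta_0-f$. The bias of the fit with offset $f$ is governed by the seminorm
\[
B(\zeta)=\|\zeta^\perp\|_{-a}+\|\zeta^\perp\|_n+(N/n)^{1/2}\|\zeta^\perp\|.
\]
On $\Omega'$, \eqref{eq:dual}, Lemma \ref{lem1}(i) and the identity $(N/n)^{1/2}=\epsilon N^{-a}$ give
\begin{equation}\label{eq:B}
B(\zeta)\le CN^{-a}\|\zeta^\perp\|.
\end{equation}

\begin{lemma}\label{lem3}
On $\Omega'$, the following holds for every $f\in\F$ and every subspace $\mathcal S'\subset\SN$ that contains $\Pi\zeta_f$. Put $\E'=\mathcal S'\times\R^p$. Then $l_n$ has a unique maximizer $\tilde\alpha$ on $f+\E'$, and $H(\tilde\alpha)[v,v]=\{1+o(1)\}\|v\|_I^2$ on $\E$. Let $L(g,\vartheta)=\inner\phi g+\gamma^T\vartheta$ with $\phi\in H^a$, and let $v_L\in\E'$ be defined by $L=I[\,\cdot\,,v_L]$ on $\E'$. Then
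\begin{equation}\label{eq:exp}
|L(\tilde\alpha-\alpha_0)-U[v_L]|\le\{CB(\zeta_f)+o(n^{-1/2})\}(\|\phi\|_{H^a}+|\gamma|).
\end{equation}
The $o$-terms do not depend on $f$, $\mathcal S'$ or $L$.
\end{lemma}

\begin{proof}
Put $e=\zeta_f^\perp$, so that $f+\E'=\alpha_0-e+\E'$. By \eqref{eq:piece}, $\|e\|\le CN^{-1/2}$.

The form $H(\alpha)[v,v]$ is a sum of weighted variances of $\eta_v$ over risk sets. If every linear predictor changes by at most $x$, each normalized weight changes by a factor between $\exp(-2x)$ and $\exp(2x)$. A variance is a minimum of weighted second moments, so $H$ changes by a factor in the same range. Integrate $H$ along the segment from $\alpha_0$ to $\alpha_0-e$, and use the Cauchy--Schwarz inequality and Lemma \ref{lem2}. This shows that the derivative of $l_n/n$ at $\alpha_0-e$ in a direction $v\in\E$ is
\begin{equation}\label{eq:grad}
U[v]+O(\|e\|_n)\|v\|_I .
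\end{equation}

Put $\delta=(N/n)^{1/2}+\|e\|_n$, and consider $w\in\E'$ with $\|w\|_I\le C_1\delta$. By \eqref{eq:env} and Lemma \ref{lem1}(i), $|\eta_{w-e}(W_i)|=O(\epsilon+\|e\|)$ for every $i$. Therefore, as forms on $\E$,
\begin{equation}\label{eq:hess}
H(\alpha_0-e+w)=\{1+O(\epsilon+\|e\|)\}I .
\end{equation}
On the sphere $\|w\|_I=C_1\delta$, \eqref{eq:grad} and \eqref{eq:hess} give
\[
n^{-1}\{l_n(\alpha_0-e+w)-l_n(\alpha_0-e)\}\le CC_1\delta^2-C_1^2\delta^2/4,
\]
which is negative for large $C_1$. By concavity and \eqref{eq:hess}, there is a unique maximizer $\tilde\alpha=\alpha_0-e+w$, and $\|w\|_I<C_1\delta$. Its score equation, with \eqref{eq:grad} and \eqref{eq:hess}, gives
\[
I[w,v]=U[v]+O\{\|e\|_n+(\epsilon+\|e\|)(N/n)^{1/2}\}\|v\|_I\qquad(v\in\E').
\]
Here $\epsilon(N/n)^{1/2}=o(n^{-1/2})$ by \eqref{eq:N}. Take $v=v_L$, and use $\|v_L\|_I\le C(\|\phi\|_{H^a}+|\gamma|)$ and $|L(e)|\le\|e\|_{-a}\|\phi\|_{H^a}$.
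\end{proof}

\section{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem \ref{thm1}]
Apply Lemma \ref{lem3} with $\E'=\E$ and $\gamma=0$, and write $v_\phi$ for $v_L$. The map $\phi\mapsto v_\phi$ is linear and nonrandom. On $\Omega'$, for all $f\in\F$ and $\phi\in H^a$,
\begin{equation}\label{eq:lin}
|\inner{\tilde g_f-\zeta_f}\phi-U[v_\phi]|\le\{CB(\zeta_f)+o(n^{-1/2})\}\|\phi\|_{H^a}.
\end{equation}

\emph{Step 1: the truth is accepted.} Let $\Omega_n$ be the part of $\Omega'$ on which
\[
|U[v_\phi]|\le\tfrac12\lambda_1(nh)^{-1/2}\|\phi\|_{H^a}\quad(\phi\in\mathcal V),\qquad
|U[v_{\phi_{jki}}]|\le\tfrac12\lambda_2t_{jk}(\rho_0^+)\quad(\text{all }j,k,i).
\]
The space $\{v_\phi:\phi\in\mathcal V\}$ has dimension $O(1/h)$. By \eqref{eq:tail} and a $1/2$-net, the first condition fails on $\Omega'$ with probability $o(1)$ if $\lambda_*$ is large. By \eqref{eq:tail}, the second fails on $\Omega'$ with probability at most
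\begin{equation}\label{eq:sum}
2(d+1)\sum_{j,k}(2+J-j+|k-2^j\rho_0^+|)^{-c\lambda_2^2}\le C2^{-c\lambda_2^2},
\end{equation}
provided that $c\lambda_*^2\ge3$. Here we used $\sum_{l,l'\ge0}(2+l+l')^{-3}<\infty$. So $\Omega_n$ has the stated probability, and we work on it from now on.

By (A1), $(\rho_0^+,\beta_0)$ is a candidate. It has $\zeta_f=0$, so \eqref{eq:lin} shows that it is accepted. The set $\mathcal U\times\Hr$ is compact, with the uniform topology on $\Hr$. The thresholds are continuous in $u$, and $\tilde g_f$ is continuous in $f\in L^2$ by the implicit function theorem. Hence the minimum in Step 3 of the procedure is attained, and
\begin{equation}\label{eq:over}
\hat\rho\le\rho_0^+ .
\end{equation}
Write $\zeta=\beta_0-\hat\beta$. Combining \eqref{eq:T1}, \eqref{eq:T2} and \eqref{eq:lin} gives
\begin{align}
|\inner\zeta\phi|&\le C\{h^{r+a}+B(\zeta)\}\|\phi\|_{H^a}\qquad(\phi\in\mathcal V),\label{eq:glob}\\
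|\inner\zeta{\phi_{jki}}|&\le\lambda_2\{t_{jk}(\hat\rho)+t_{jk}(\rho_0^+)\}+C2^{j(a-1/2)}B(\zeta).\label{eq:loc}
\end{align}

\emph{Step 2: from test functions to $\zeta$.} If $\beta_0\notin\Hr$ and $\rho_0-\hat\rho<3h$, put $\zeta_2=\beta_01_{(\hat\rho,\rho_0]}$. This function has one sign by (A1). In all other cases put $\zeta_2=0$. Let $\zeta_1=\zeta-\zeta_2$.

By the definition of $\mathcal U$, the function $\zeta_1$ vanishes outside at most two intervals of length at least $3h$. On each of them it equals $\zeta$ and agrees with a member of $2\Hr$. These intervals are among $[0,\hat\rho]$ and $(\hat\rho,1]$ if $\beta_0\in\Hr$, and among $[0,\hat\rho]$ and $(\hat\rho,\rho_0]$ otherwise.

Put $z_k=\max_i|\inner\zeta{\phi_{Jki}}|$. For $s$ in one of these intervals, there is $k$ with $|kh-s|\le2h$ such that $((k-1)h,(k+1)h)$ lies in the same interval. On the part of that interval within $2h$ of $kh$, $\zeta$ differs by at most $Ch^r$ from its Taylor polynomial at $kh$. The map $P\mapsto\max_{i\le d}|\int P(x)x^i\chi(x)\,dx|$ is a norm on the polynomials of degree at most $d$, and so is equivalent to the supremum norm on $[-2,2]$. Hence
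\begin{equation}\label{eq:z1}
|\zeta_1(s)|\le C\Big(h^r+h^{-1}\max_{|kh-s|\le2h}z_k\Big).
\end{equation}
If $\zeta_2\ne0$, let $\phi$ be the sum of the $\phi_{Jk0}$ with $|kh-\rho_0|\le4h$. It is bounded, vanishes at distance more than $5h$ from $\rho_0$, and is at least $c$ on $(\hat\rho,\rho_0]$. As $\zeta_2$ has one sign, $c\|\zeta_2\|_{L^1}\le|\inner\zeta\phi|+|\inner{\zeta_1}\phi|$. With \eqref{eq:z1}, this gives
\begin{equation}\label{eq:z2}
\|\zeta_2\|_{L^1}\le C\Big(h^{r+1}+\max_{|kh-\rho_0|\le7h}z_k\Big).
\end{equation}

\emph{Step 3: the bias is negligible.} Put $y=B(\zeta)+\lambda_2(\log n/n)^{1/2}$. By \eqref{eq:loc}, $z_k\le Ch^{1/2-a}y$ for every $k$. Also $h^{r+1}\le Ch^{1/2-a}y$. Thus \eqref{eq:z1} and \eqref{eq:z2} give
\[
\|\zeta_1\|_\infty\le Ch^{-a-1/2}y,\qquad\|\zeta_2\|_{L^1}\le Ch^{1/2-a}y.
\]
By \eqref{eq:B} and \eqref{eq:piece},
\[
B(\zeta_1)\le CN^{-r-a}+C(Nh)^{-a-1/2}y.
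\]
For $\zeta_2$, use the second bound in \eqref{eq:dual}, Lemma \ref{lem1}(ii) and $\|\zeta_2^\perp\|^2\le\|\zeta_2\|^2\le D\|\zeta_2\|_{L^1}$. Since $n^{-1}\le Ch^{r+a+1/2}y$, we obtain
\begin{align*}
B(\zeta_2)&\le C(\log n)^2N^{1/2-a}(\|\zeta_2\|_{L^1}+n^{-1})+C(N\|\zeta_2\|_{L^1}/n)^{1/2}\\
&\le C\big\{(\log n)^2(Nh)^{1/2-a}+(Nh^{r+1})^{1/2}\big\}y.
\end{align*}
By \eqref{eq:N} and $a>1/2$, these bounds add up to
\[
B(\zeta)\le CN^{-r-a}+Cn^{-c}\{B(\zeta)+\lambda_2(\log n/n)^{1/2}\}.
\]
Move the term in $B(\zeta)$ to the left and use $\lambda_2\le\log n$. This gives
\begin{equation}\label{eq:small}
B(\zeta)=o(n^{-1/2}).
\end{equation}

\emph{Step 4: rates for $\hat\beta$.} Apply \eqref{eq:glob} to $\phi=\sum_{k,i}\inner\zeta{\phi_{Jki}}\phi_{Jki}$, and use \eqref{eq:bump} and \eqref{eq:small}. We get $\sum_kz_k^2\le Ch^{2r+1}$. Squaring and integrating \eqref{eq:z1} now yields $\|\zeta_1\|\le Ch^r$.

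If $\zeta_2\ne0$, then for the indices in \eqref{eq:z2} both $|k-2^J\hat\rho|$ and $|k-2^J\rho_0^+|$ are bounded. For these indices, \eqref{eq:loc} and \eqref{eq:small} give $z_k\le C\lambda_2h^{r+1}$. Therefore
\begin{equation}\label{eq:mass}
\|\zeta_2\|_{L^1}\le C\lambda_2h^{r+1},\qquad\|\zeta_2\|\le C\lambda_2^{1/2}h^{(r+1)/2}.
\end{equation}
Since $r>1$, and $\zeta_2=0$ when $\beta_0\in\Hr$, both $L^2$ bounds follow.

Now let $\|\phi\|_{H^a}\le1$. Extend $\phi$ to a $2$-periodic function with $H^a$ norm at most $C$, and let $Q\phi\in\mathcal V$ be its Fourier sum of degree $2^J$. Parseval's identity and the Cauchy--Schwarz inequality give
\[
\|Q\phi\|_{H^a}\le C,\qquad\|\phi-Q\phi\|\le Ch^a,\qquad\|\phi-Q\phi\|_\infty\le Ch^{a-1/2}.
\]
Hence, by \eqref{eq:glob} and \eqref{eq:mass},
\[
|\inner\zeta\phi|\le|\inner\zeta{Q\phi}|+Ch^a\|\zeta_1\|+Ch^{a-1/2}\|\zeta_2\|_{L^1}\le Ch^{r+a}(1+\lambda_2h^{1/2})\le Ch^{r+a}.
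\]
So $\|\zeta\|_{-a}\le Ch^{r+a}$, and (A5) gives the prediction bound.

\emph{Step 5: the limit of $\hat\theta$.} Let $L(f,\vartheta)=\gamma^T\vartheta$. By \eqref{eq:exp} and \eqref{eq:small}, $\sqrt n\,\gamma^T(\hat\theta-\theta_0)=\sqrt n\,U[v_L]+o(1)$ on $\Omega_n$. The number $\|v_L\|_I$ is the norm of $L$ on $\E$. It converges to $\sigma_1(L)$, because $\Pi f\to f$ for every $f\in L^2[0,1]$. Lemma \ref{lem2} and the Cram\'er--Wold device complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
The first claim is \eqref{eq:over}. Let $\beta_0\in\F_\kappa$, so that $\rho_0^+=\rho_0$, and put $t=\rho_0-\hat\rho\ge0$.

Suppose first that $t<3h$. If $\kappa\ge r$, then $t\le CR_n(\kappa)$ already. If $\kappa<r$, then $\beta_0\notin\Hr$, because a member of $\Hr$ that vanishes on $(\rho_0,1]$ is $O\{(\rho_0-s)^r\}$ near $\rho_0$. So \eqref{eq:mass} applies to $\zeta_2=\beta_01_{(\hat\rho,\rho_0]}$ and gives $bt^{\kappa+1}/(\kappa+1)\le C\lambda_2h^{r+1}$, as required.

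Suppose next that $t\ge3h$. Put $t'=\min(t,b)$, and let $j$ be the smallest integer with $3\cdot2^{-j}\le t'$. Then $j\le J$ and $2^jt'<6$. Some $\phi_{jk0}$ is supported in $[\rho_0-t',\rho_0]$, where $\zeta=\beta_0$ has one sign. The edge condition gives $|\inner\zeta{\phi_{jk0}}|\ge c(t')^{\kappa+1}$. Moreover, $|k-2^j\rho_0|\le6$ and $|k-2^j\hat\rho|\le6/b$. By \eqref{eq:loc} and \eqref{eq:small},
\begin{equation}\label{eq:edge}
(t')^{\kappa+a+1/2}\le C\lambda_2\{n^{-1}\log(2+J-j)\}^{1/2}.
\end{equation}
The right side tends to zero, so $t'=t$. Since $J\le C\log n$, this proves the bound for $\kappa>r$. For $\kappa\le r$, use $t\asymp2^{J-j}h$ to rewrite \eqref{eq:edge} as
\[
t^{\kappa+1}\le C\lambda_2h^{r+1}\,2^{-(J-j)(a-1/2)}\{\log(2+J-j)\}^{1/2}\le C\lambda_2h^{r+1}.
\]

With the thresholds for known $\kappa>r$, the bound \eqref{eq:sum} changes only by a constant factor, and the rest of the argument is the same. Inequality \eqref{eq:edge} then gives
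\[
2^{(j_\kappa-j)(\kappa+a+1/2)}\le C\lambda_2\{\log(2+|j-j_\kappa|)\}^{1/2}.
\]
For fixed $\lambda_2$, this bounds $j_\kappa-j$ from above, so $t\le C'R_n(\kappa)$.
\end{proof}

\section{Proof of the lower bounds}

\begin{proof}[Proof of Theorem \ref{thm3}]
For $\beta,\beta'\in\F$, put $x=\inner X{\beta-\beta'}$, which is bounded. The Kullback--Leibler divergence between the laws of the two samples is
\begin{equation}\label{eq:KL}
\mathrm{KL}(\beta,\beta')=nE_\beta\int_0^\tau Y(t)e^{\eta_{(\beta,\theta_0)}(W)}(x-1+e^{-x})\lambda_0(t)\,dt\le Cn\|\beta-\beta'\|_\Gamma^2 .
\end{equation}
This does not use (A5). We use three standard facts \citep[Chapter 2]{tsybakov}.
\begin{itemize}
\item If two laws have divergence at most $1/2$, every test between them errs with probability at least $1/4$ under one of them.
\item If laws indexed by $\{0,1\}^M$ have divergence at most $1/2$ between neighbors, every estimator of the index has expected Hamming error at least $M/4$ at some index (Assouad). At that index the error is at least $M/8$ with probability at least $1/8$.
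\item If each of $M$ laws has divergence at most $y$ from one fixed law, every test among them has average error at least $1-(y+\log2)/\log M$ (Fano).
\end{itemize}
Below, $c_0\in(0,1)$ is a sufficiently small constant.

\emph{Smooth coefficients.} Fix $\psi\in C_c^\infty(0,1)$ with $\|\psi\|=1$ that is orthogonal to the polynomials of degree at most $d$. The functions $\psi_k=M^{1/2}\psi(M\cdot-k)$, $0\le k<M$, are orthonormal. For $\omega\in\{0,1\}^M$, the function $\beta_\omega=c_0M^{-r-1/2}\sum_k\omega_k\psi_k$ lies in $\Hr$.

Take $M=1/h$. By \eqref{eq:mom} and (A5), $\|\psi_k\|_\Gamma\le CM^{-a}$, so neighbors have divergence at most $1/2$. Let $P_M$ be the projection onto the span of the $\psi_k$. Rounding the coefficients of an estimator $\check\beta$ gives an estimator of $\omega$. Hence, for some $\omega$, $\|P_M(\check\beta-\beta_\omega)\|\ge cM^{-r}$ with probability at least $1/8$. For every $f$, we have $\|P_Mf\|\le\|f\|$ and, by \eqref{eq:bump},
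\[
\|P_Mf\|^2=\inner f{P_Mf}\le CM^a\|f\|_{-a}\|P_Mf\|.
\]
This proves the first two claims of (i).

For (iv), take $M=\lceil n^{1/(2r+2)}\rceil$. Bessel's inequality gives $\sum_k\|\psi_k\|_\Gamma^2\le K^2$, so at least half of the indices have $\|\psi_k\|_\Gamma^2\le2K^2/M$. Vary only those coordinates of $\omega$. Neighbors again have divergence at most $1/2$, and the same argument gives the lower bound $M^{-r}$.

\emph{Matching moments.} Let $A$ be an interval of length $\ell$, and let $f$ be supported within distance $2\ell$ of $A$. There is a smooth $f^\sharp$, supported in $A$, such that $f-f^\sharp$ is orthogonal to the polynomials of degree at most $d$ and
\[
\|(f^\sharp)^{(i)}\|_\infty\le C\ell^{-1-i}\|f\|_{L^1}\quad(0\le i\le d),\qquad\|f-f^\sharp\|_\Gamma\le C\ell^{a-1/2}\|f\|_{L^1}.
\]
To construct it, rescale $A$ to $[0,1]$ and use fixed functions in $C_c^\infty(0,1)$ that are biorthogonal to $1,s,\ldots,s^d$. The last bound is \eqref{eq:mom}.

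\emph{Integer $\kappa<r$.} Let $\beta^0(s)=2b(1/2-s)^\kappa1_{[0,1/2]}(s)$ and $t=c_0R_n(\kappa)\le h$. Put $f=\beta^01_{(1/2-t,1/2]}$, so that $\|f\|_{L^1}\le Cbc_0h^{r+1}$. Match its moments on $A=[1/2-2h,1/2-h]$, and let
\[
\beta^1=\beta^0-f+f^\sharp .
\]
The function $f^\sharp$ has H\"older norm of order $r$ at most $Cbc_0$. On $A$, it satisfies $|f^\sharp|\le Cbc_0h^r\le\beta^0/2$. So, for small $b$, both $\beta^0$ and $\beta^1$ lie in $\F_\kappa$, and their buffer distances differ by $t$. Also $\|\beta^1-\beta^0\|_\Gamma\le Cc_0h^{r+a+1/2}$, so the divergence is at most $1/2$. This proves (ii) for these $\kappa$. For $\kappa=0$ we have $\|\beta^1-\beta^0\|\ge2b\sqrt t$, which proves the last claim of (i).

\emph{Real $\kappa\ge r$.} Let $r\le\kappa_1\le\kappa\le\kappa_2$, and let $\beta^0(s)=C_2b(1/2-s)_+^{\kappa_1}$, with $C_2$ chosen below. Fix a smooth $\chi_1:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For small $\ell$, put
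\[
f(s)=b(1/2+\ell-s)_+^\kappa\,\chi_1\{(1/2-s)/\ell\},\qquad\beta^{\kappa,\ell}=\beta^0+f-f^\sharp,
\]
where the moments are matched on $[1/2-2\ell,1/2-\ell]$. We have $\|f\|_{L^1}\le Cb\ell^{\kappa+1}$ and $|f^\sharp|\le Cb\ell^\kappa$. Both $f$ and $f^\sharp$ have H\"older norm of order $r$ at most $Cb\ell^{\kappa-r}\le Cb$.

For $s\ge1/2-\ell$, it is immediate that $\beta^{\kappa,\ell}(s)\ge b(1/2+\ell-s)_+^\kappa$. For $s\le1/2-\ell$,
\[
\beta^{\kappa,\ell}(s)\ge(C_2-C)b(1/2-s)^\kappa\ge b(1/2+\ell-s)^\kappa
\]
if $C_2=C+2^{\kappa_2}$. Thus, for small $b$, $\beta^0\in\F_{\kappa_1}$ has buffer distance $1/2$, and $\beta^{\kappa,\ell}\in\F_\kappa$ has buffer distance $1/2+\ell$. By \eqref{eq:KL},
\[
\mathrm{KL}(\beta^{\kappa,\ell},\beta^0)\le Cn\ell^{2\kappa+2a+1}.
\]
Taking $\kappa_1=\kappa=\kappa_2$ and $\ell=c_0R_n(\kappa)$ completes the proof of (ii).

For (iii), let $\ell(\kappa)=c_0(\log\log n/n)^{1/(2\kappa+2a+1)}$. This function is continuous and increasing, and $\ell(\kappa_2)/\ell(\kappa_1)\ge n^c$. We can therefore choose $M\ge c\log n$ values of $\kappa$ at which $\ell(\kappa)$ doubles successively. Each resulting $\beta^{\kappa,\ell(\kappa)}$ has divergence at most $Cc_0\log\log n\le(\log M)/4$ from $\beta^0$. The intervals with centers $1/2+\ell(\kappa)$ and radii $\ell(\kappa)/4$ are disjoint. Fano's inequality gives (iii).
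\end{proof}

\section{Proof of the two-stage result}

\begin{proof}[Proof of Theorem \ref{thm4}]
By Theorem \ref{thm2}, $0\le\rho_0-\hat\rho=o(1/\log n)$ on $\Omega_n$. So $\bar\rho$ equals one of the two nonrandom numbers $u_n=\lceil\rho_0\log n\rceil/\log n$ and $u_n'=u_n+1/\log n$. Both are at least $\rho_0$ and converge to it. Since $\zeta=\beta_0-\hat\beta$ vanishes beyond $\rho_0$, we have $\Pi\zeta\in\SN(\bar\rho)$. Let $v_n$ and $v_n'$ represent $L$ on $\SN(u_n)\times\R^p$ and $\SN(u_n')\times\R^p$. By Lemma \ref{lem3} and \eqref{eq:small}, on $\Omega_n$,
\[
\sqrt n\,L(\hat\alpha^*-\alpha_0)=\sqrt n\,U[v]+o(1),\qquad\hat\sigma^2(L)=\{1+o(1)\}\|v\|_I^2,
\]
where $v$ is $v_n$ or $v_n'$ according to the value of $\bar\rho$. We show that these two vectors have the same limit.

Let $\mathbb H$ be the completion of $L^2[0,1]\times\R^p$ under $\|\cdot\|_I$. Its dual is $H^a\times\R^p$. Let $\mathbb H_u$ be the closure of the pairs $(f,\vartheta)$ with $f=0$ on $(u,1]$, and let $P_u$ be the orthogonal projection onto $\mathbb H_u$. A functional that annihilates $\mathbb H_{\rho_0}$ is given by some $\psi\in H^a$ that vanishes on $[0,\rho_0]$. Extend $\psi$ by zero to the left. Its translates $\psi(\cdot-x)$ converge to $\psi$ in $H^a$ as $x\downarrow0$, and they annihilate $\mathbb H_{\rho_0+x}$. Hence $\bigcap_{u>\rho_0}\mathbb H_u=\mathbb H_{\rho_0}$, and $P_u\to P_{\rho_0}$ strongly as $u\downarrow\rho_0$.

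Let $v^*\in\mathbb H$ represent $L$, and let $Q_n$ be the orthogonal projection onto $\SN(u_n)\times\R^p$. This space lies in $\mathbb H_{u_n+1/N}$. It contains $\Pi f$ whenever $f$ vanishes beyond $\rho_0$, so $Q_nw\to w$ for each $w\in\mathbb H_{\rho_0}$. Therefore
\[
v_n=Q_nP_{u_n+1/N}\,v^*\to P_{\rho_0}v^*,
\]
and the same holds for $v_n'$. The limit has norm $\sigma_{\rho_0}(L)$. By Lemma \ref{lem2}, $\sqrt n\,U[v_n-v_n']\to0$ in probability and $\sqrt n\,U[v_n]\to\mathcal N\{0,\sigma_{\rho_0}^2(L)\}$ in distribution. Since $P(\Omega_n)\to1$, both claims follow.
\end{proof}

\end{document}
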